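# Downsampled Deep Convolutional Neural Networks on Manifolds: The Logarithmic Cost of the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Downsampling lets a deep convolutional neural network reduce its widths. We study how much it can save when the data lie on an $m$-dimensional manifold in $\mathbb R^d$. Our networks have one channel and ReLU activation, their downsampling scales may be chosen freely, and their weights are not bounded. We prove that the total filter length needed to map a compact smooth manifold injectively into $\mathbb R^{2m+1}$ is, in the worst case, exactly $(2m+1)\lceil\log_2(d-2m)\rceil$ for $d>2m+1$. For a fixed manifold, embedded with bounded distortion and bounded Sobolev norm of high enough order, we show that $O(\log d+\epsilon^{-m/(2r)})$ free parameters and $O(d+\epsilon^{-m/(2r)})$ computation units approximate $C^r$ functions ($r\ge2$) within $\epsilon$, with constants independent of $d$. The second bound is optimal, and the first is optimal up to a factor $\sqrt{\log(1/\epsilon)}$ in its second term. Finally, on sets with polynomially bounded covering numbers, $O(\log d\,\log\log d)$ parameters approximate Lipschitz functions to any fixed accuracy.

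Keywords: convolutional neural networks, downsampling, Whitney embedding, approximation on manifolds, lower bounds

## 1 Introduction and Downsampling with Free Scales

Deep convolutional neural networks (DCNNs) are applied to signals with very many samples, and such signals often have few degrees of freedom. It is natural to ask whether the size of a network must follow the number $d$ of samples or can follow the intrinsic dimension $m$.

Zhou [21] developed an approximation theory for one-channel DCNNs with downsampling. Theorem 3 there approximates a $C^2$ function on an $m$-dimensional manifold within $\epsilon$ using
$$O\big((d+m\epsilon^{-m/2})^2\big) \tag{1.1}$$
free parameters. It is proved by rewriting the fully-connected net of [14] as a DCNN, so it pays for every entry of a matrix with $d$ columns. We show that the true cost of the ambient dimension is logarithmic.

Let $\sigma(u)=\max\{u,0\}$ act componentwise. A filter of length $s$ is a real sequence $w$ supported in $\{0,\dots,s\}$. For $v\in\mathbb R^D$ we write
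$$w*v=\Big(\sum_{l=1}^D w_{i-l}v_l\Big)_{i=1}^{D+s},\qquad \mathcal D_q v=(v_{iq})_{i=1}^{\lfloor D/q\rfloor}.$$

**Definition 1.** *A DCNN of depth $J$ has filters $w^{(j)}$ of lengths $s_j\ge1$, biases $b^{(j)}\in\mathbb R^{d_{j-1}+s_j}$ and integer scales $1\le q_j\le d_{j-1}+s_j$. Its layers and widths are given by $h^{(0)}(x)=x$, $d_0=d$ and*
$$h^{(j)}(x)=\mathcal D_{q_j}\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big),\qquad d_j=\Big\lfloor\frac{d_{j-1}+s_j}{q_j}\Big\rfloor. \tag{1.2}$$
*Its output is $F(x)=c\cdot h^{(J)}(x)$ with $c\in\mathbb R^{d_J}$. A bias is called **flat** if $b^{(j)}_{s_j+1}=\dots=b^{(j)}_{d_{j-1}}$.*

We use three measures of size.

- The **total filter length** is $\mathcal S=\sum_j s_j$.
- The number of **computation units** is $\mathcal W=\sum_{j\ge1}d_j$.
- The number $\mathcal N$ of **free parameters** counts $s_j+1$ for each filter, $2s_j+1$ for each flat bias, $d_{j-1}+s_j$ for any other bias, and $d_J$ for $c$.

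**Remark 1.** As in [21], our constructions have flat biases in all layers without downsampling. The difference lies in the scales. In [21] the first downsampling has scale $d$, and each later scale equals the width left by the preceding downsampling. We shall see that this rule forces $\mathcal S\ge d-1$ in the worst case. Our constructions begin with about $\log_2d$ downsamplings of scale $2$, and our lower bounds allow all scales.

This paper makes the following contributions.

1. To find the exact worst-case total filter length for embedding an $m$-dimensional manifold into $\mathbb R^{2m+1}$.
2. To replace (1.1) by $O(\log d+\epsilon^{-m/4})$, uniformly over embeddings that satisfy fixed distortion and smoothness bounds.
3. To prove lower bounds showing that neither $\log d$ nor the exponent of $\epsilon$ can be improved.
4. To obtain a nearly logarithmic dependence on $d$ for Lipschitz functions under a covering condition alone.

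## 2 Main Results

All manifolds in the theorems are compact, $C^\infty$, without boundary, and of dimension $m\ge1$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$.

### 2.1 Embedding manifolds

A generic linear map embeds an $m$-dimensional submanifold of $\mathbb R^d$ into $\mathbb R^{2m+1}$, as in Whitney's theorem [17]. Such a map has $(2m+1)d$ entries. Our first theorem gives the exact cost for DCNNs.

**Theorem 1.** *Let $d>2m+1$ and $\ell=\lceil\log_2(d-2m)\rceil$.*

*(a) For every $m$-dimensional submanifold $\Omega\subset\mathbb R^d$ there is a DCNN with flat biases, $\ell$ downsamplings of scale $2$, last width $d_J=2m+1$ and*
$$\mathcal S=(2m+1)\ell,$$
*whose last layer is affine on $\Omega$ and embeds $\Omega$ smoothly.*

*(b) Every $m$-dimensional manifold has an embedded copy $\Omega\subset\mathbb R^d$ with the following two properties, for all filter lengths, scales and biases. If $h^{(J)}$ is injective on $\Omega$ and $d_J\le2m+1$, then $\mathcal S\ge(2m+1)\ell$. For arbitrary $d_J$, if some $N$ components of $h^{(J)}$ separate the points of $\Omega$, then*
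$$\mathcal S\ge(2m+1)\log_2\frac{d-2m}{2N}. \tag{2.1}$$

**Remark 2.** By (2.1), the leading constant $2m+1$ cannot be lowered by keeping a wide last layer and reading a bounded number of its components. The copy $\Omega$ in (b) depends on $d$, and we do not bound its curvature.

### 2.2 Approximating functions on Riemannian manifolds

A statement about the dependence on $d$ needs a class of embeddings described independently of $d$. Fix a connected Riemannian manifold $M$ of dimension $m$ with geodesic distance $\rho$, and fix integers $r\ge2$ and $k>r+m/2$. For $K\ge1$, let $\mathcal E_d(K)$ be the set of smooth maps $\phi:M\to\mathbb R^d$ with
$$|\phi(t)-\phi(t')|\ge\frac{\rho(t,t')}{K}\quad(t,t'\in M),\qquad \sum_{i=1}^d\|\phi_i\|_{H^k(M)}^2\le K^2. \tag{2.2}$$

This class is invariant under rotations of $\mathbb R^d$, so it imposes no sparsity, locality or shift invariance on the data. The set $\phi(M)$ may span $\mathbb R^d$.

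**Theorem 2.** *Let $s,d\ge2$, $0<\epsilon<1$, $\phi\in\mathcal E_d(K)$ and $\|f\|_{C^r(M)}\le1$. There is a DCNN with all filter lengths equal to $s$ whose output satisfies $\|F\circ\phi-f\|_{C(M)}\le\epsilon$, with*
$$\mathcal N\le C\big(\log d+\epsilon^{-\frac m{2r}}\big),\qquad \mathcal W\le C\big(d+\epsilon^{-\frac m{2r}}\big). \tag{2.3}$$
*The constant $C$ depends only on $M,r,k,K,s$.*

Let $\mathcal N^*(d,\epsilon)$ be the least $X$ such that, for every such $\phi$ and $f$, some DCNN with filter lengths $s$ and $\mathcal N\le X$ has error at most $\epsilon$. The architecture may depend on $\phi$ and $f$. Define $\mathcal W^*(d,\epsilon)$ in the same way.

**Theorem 3.** *There are positive constants $K_0,d_*,\epsilon_0,c$, depending only on $M,r,k,s$, such that for $K\ge K_0$, $d\ge d_*$ and $0<\epsilon\le\epsilon_0$,*
$$\mathcal N^*(d,\epsilon)\ge c\Big(\log d+\frac{\epsilon^{-\frac m{2r}}}{\sqrt{\log(1/\epsilon)}}\Big),\qquad \mathcal W^*(d,\epsilon)\ge c\big(d+\epsilon^{-\frac m{2r}}\big). \tag{2.4}$$
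*Moreover, for one pair $\phi,f$, every DCNN with filter lengths $s$ and error at most $\epsilon_0$ has $J\ge\log d/\log(s+1)$. If its first downsampling has scale $d$, then $\mathcal S\ge d-1$.*

### 2.3 Approximating functions on sets without smoothness

Our last result needs no smoothness of the domain.

**Theorem 4.** *Let $s\ge2$, $d\ge16$ and $K\ge1$. Suppose that for every $0<\delta\le1$ the set $\Omega\subset\mathbb B$ is covered by at most $K\delta^{-m}$ balls of radius $\delta$ with centers in $\Omega$. Then every $1$-Lipschitz function on $\Omega$ is approximated uniformly within $\epsilon\in(0,1)$ by a DCNN with filter lengths $s$ and*
$$\mathcal N\le C\,\epsilon^{-2m-9}\log d\,\log\log d,$$
*where $C$ depends only on $m,K,s$.*

This covers fractal sets, and submanifolds of $\mathbb B$ for which only the reach and the volume are controlled. We have not optimized the power of $\epsilon$.

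### 2.4 Comparison and Discussion

The earlier bounds known to us for convolutional networks on general manifolds are at least linear in $d$. This is so for (1.1) and for the residual networks of [9]. It is also so for the recent one-channel networks of Zhou and Shi [22], which approximate in Sobolev norms with convolutional depth proportional to $d$. Li, Feng and Zhou [8] reach depth $\log_2d$ with many channels, but their bound for extracting $n$ linear features is $8nd$ parameters.

The closest logarithmic bound is that of Wang and Wu [16]. They treat functions of $n$ input coordinates with $O(n^2\log d)$ parameters, using separate channels for the selected coordinates. They also bound the depth from below by a receptive field argument, of which the depth bound in Theorem 3 is a variant. With one channel, all features must pass through the same filters and survive the same downsamplings. We show that any $n$ Fourier coefficients of odd order can do so exactly, at cost $O(n\log d)$, and that boundedly many of them capture a manifold satisfying (2.2).

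The exponent $m/(2r)$ comes from bit extraction [19, 15] and is not new. See [12] for fully-connected nets on low-dimensional sets and [18] for transfers of such rates to DCNNs. The new point in (2.3) is that $d$ enters the parameter count only through an additive logarithm.

Several of our tools are borrowed.

- The filters in Lemma 1 are refinement masks of exponential B-splines [4]. Such kernels are used in [3] to recover exponential moments from samples. Multi-channel networks that synthesize Fourier modes appear in [6].
- Lemma 2 applies Maurey's sampling argument [13].
- Lemma 3 combines the importance sampling estimator of [5] with medians of means [10] and chaining.
- The counting behind the $\epsilon$-terms in (2.4) follows [2, 7].

Two gaps remain: the factor $\sqrt{\log(1/\epsilon)}$ between (2.3) and (2.4), and the factor $\log\log d$ in Theorem 4. We do not bound the weights, and we claim nothing for inputs off the domain.

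## 3 Analysis of Convolutions with Downsampling

### 3.1 Evaluating symbols by dyadic downsampling

We make layers linear by the choice of biases in [20, 21]. Suppose that $h^{(j-1)}=v+B\mathbf 1$ on a set $\Omega$, where $v$ is a bounded vector function and $B$ is a constant. The bias $b^{(j)}=B\,w^{(j)}*\mathbf 1-B'\mathbf 1$ is flat. For large $B'$ every argument of $\sigma$ is nonnegative, and hence
$$h^{(j)}=\mathcal D_{q_j}(w^{(j)}*v)+B'\mathbf 1\quad\text{on }\Omega. \tag{3.1}$$

The **symbol** of a vector or filter $x$ is $\tilde x(z)=\sum_ix_iz^i$. Call a finite set $\Lambda\subset\mathbb C$ **admissible** if it is closed under conjugation and
$$\lambda^{2^\nu}+\mu^{2^\nu}\ne0\qquad\text{for all }\lambda,\mu\in\Lambda\text{ and integers }\nu\ge0.$$
Finite sets of positive numbers are admissible. So are conjugation-closed sets of roots of unity of odd order.

**Lemma 1.** *Let $\Lambda$ be admissible with at most $n$ elements, let $\Omega\subset\mathbb R^d$ be bounded, and let $\ell\ge1$. Let $s\ge2$, or $s\ge1$ if $\Lambda\subset\mathbb R$. There is a DCNN of depth $J=n\ell$, with filter lengths $s$, flat biases and $\ell$ downsamplings of scale $2$, such that*
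$$d_J=ns+\Big\lfloor\frac{d-ns}{2^\ell}\Big\rfloor,\qquad\mathcal W\le2nd+2n^2s\ell.$$
*On $\Omega$ we have $h^{(J)}(x)=Ax+B\mathbf 1$ for a matrix $A$. For each $\lambda\in\Lambda$, the value $\tilde x(\lambda)$ is a linear function of $Ax$ on all of $\mathbb R^d$.*

*Proof.* If $y=\mathcal D_2(W*x)$, then
$$2\tilde y(z^2)=\widetilde W(z)\tilde x(z)+\widetilde W(-z)\tilde x(-z). \tag{3.2}$$
Put $x^0=x$ and $x^{\nu+1}=\mathcal D_2(W_\nu*x^\nu)$ for $0\le\nu<\ell$, where
$$\widetilde W_\nu(z)=\prod_{\mu\in\Lambda}\big(z+\mu^{2^\nu}\big).$$
At $z=\lambda^{2^\nu}$ with $\lambda\in\Lambda$, the second term of (3.2) vanishes. Therefore
$$\widetilde{x^\ell}\big(\lambda^{2^\ell}\big)=2^{-\ell}\,\tilde x(\lambda)\prod_{\nu<\ell}\prod_{\mu\in\Lambda}\big(\lambda^{2^\nu}+\mu^{2^\nu}\big).$$
The product is nonzero by admissibility, so $Ax:=x^\ell$ determines $\tilde x(\lambda)$ linearly.

The real polynomial $\widetilde W_\nu$ is a product of $n$ real factors of degree at most $2$, some possibly constant. If $\Lambda\subset\mathbb R$, the factors can be taken of degree at most $1$. Regard them as $n$ filters of length $s$, give the last one scale $2$ and the others scale $1$, and apply (3.1).

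Each of these $\ell$ blocks turns a width $D$ into $\lfloor(D+ns)/2\rfloor$. After $\nu$ blocks the width is thus $ns+\lfloor(d-ns)/2^\nu\rfloor$. The $n$ layers of the next block have widths at most $d/2^\nu+2ns$, and summing gives the bound on $\mathcal W$. □

### 3.2 Choosing frequencies

Let $d'$ be the odd number in $\{d,d+1\}$. Write the functionals
$$x\mapsto\operatorname{Re}\tilde x(\lambda)/\sqrt{d'},\qquad x\mapsto\operatorname{Im}\tilde x(\lambda)/\sqrt{d'}\qquad(\lambda^{d'}=1)$$
as $x\mapsto v_a\cdot x$ for $a=1,\dots,2d'$. We call the $v_a$ the **frame vectors**. Parseval's identity gives
$$\sum_av_av_a^T=I. \tag{3.3}$$
Lemma 1 with $n=2N$ and $\ell=\lceil\log_2d\rceil$ yields the following.

**Corollary 1.** *Let $s,d\ge2$. On a bounded set, any $N$ of the functionals $v_a\cdot x$ are affine functions of the last layer of a DCNN with filter lengths $s$, flat biases, depth $2N\lceil\log_2d\rceil$, last width between $2$ and $2Ns$, and $\mathcal W\le4Nd+8N^2s\lceil\log_2d\rceil$.*

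The next two lemmas select the frame vectors.

**Lemma 2.** *There is an integer $N$, depending only on $M,k,K$, with the following property. For each $\phi\in\mathcal E_d(K)$ there is an $N\times d$ matrix $V$, whose rows are multiples of frame vectors, such that $V\phi\in\mathcal E_N(2K)$.*

*Proof.* Let $H=H^k(M)$ and $u_a=v_a\cdot\phi\in H$. By (3.3),
$$\sum_au_a\otimes u_a=\sum_i\phi_i\otimes\phi_i,\qquad\kappa^2:=\sum_a\|u_a\|_H^2=\sum_i\|\phi_i\|_H^2\le K^2.$$
Draw $a$ with probability $\|u_a\|_H^2/\kappa^2$ and set $Y=\kappa u_a/\|u_a\|_H$. In the Hilbert space $H\otimes H$, the random element $Y\otimes Y$ has norm $\kappa^2$ and mean $\sum_i\phi_i\otimes\phi_i$. The variance of an average of $N$ independent copies is at most $K^4/N$. Hence some outcome satisfies
$$\Big\|\frac1N\sum_{j=1}^NY_j\otimes Y_j-\sum_i\phi_i\otimes\phi_i\Big\|_{H\otimes H}\le\frac{K^2}{\sqrt N}. \tag{3.4}$$
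The map $\psi=N^{-1/2}(Y_1,\dots,Y_N)$ has the form $V\phi$, and $\sum_j\|\psi_j\|_H^2=\kappa^2$.

Since $H\subset C^1(M)$, the functional $u\mapsto u(t)-u(t')$ is represented by some $g\in H$ with $\|g\|_H\le C_1\rho(t,t')$, where $C_1=C_1(M,k)$. Pairing (3.4) with $g\otimes g$ gives
$$\Big||\psi(t)-\psi(t')|^2-|\phi(t)-\phi(t')|^2\Big|\le\frac{C_1^2K^2}{\sqrt N}\rho(t,t')^2.$$
For $N=\lceil4C_1^4K^8\rceil$, this and (2.2) imply $|\psi(t)-\psi(t')|^2\ge\rho(t,t')^2/(2K^2)$. □

Without smoothness, we only ask that a majority of several estimates be accurate at each point.

**Lemma 3.** *Let $\Omega$ and $d$ be as in Theorem 4, $\xi\in\mathbb B$ and $0<\eta<1$. There are an odd $p\le C_{m,K}\log\log d$ and vectors $\zeta_1,\dots,\zeta_p$, each a linear combination of at most $b=\lceil2^{20}\eta^{-2}\rceil$ frame vectors, such that*
$$\big|\operatorname{median}_i(\zeta_i\cdot x)-\xi\cdot x\big|\le\eta\qquad\text{for all }x\in\Omega.$$

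*Proof.* We may assume $\xi\ne0$. Draw $a$ with probability $(v_a\cdot\xi)^2/|\xi|^2$ and set $Z=|\xi|^2v_a/(v_a\cdot\xi)$. By (3.3), $\mathbb EZ=\xi$ and $\mathbb E(Z\cdot u)^2\le|u|^2$ for every $u$. Let the $\zeta_i$ be independent averages of $b$ independent copies of $Z$. Then $E_i=\sqrt b(\zeta_i-\xi)$ satisfies
$$\mathbb E(E_i\cdot u)^2\le|u|^2. \tag{3.5}$$

Put $\delta_j=2^{-2^{j+4}}$ for $j\ge0$, and let $j_*$ be the least positive integer with $\delta_{j_*}\le1/d$. Let $p$ be the least odd integer with
$$p\ge8(4m+1)j_*+2\log_2K.$$
For $j\ge1$, let $\pi_jx$ be a nearest point to $x$ in a $\delta_j$-net of $\Omega$ with at most $K\delta_j^{-m}$ points, and set $\pi_0x=0$. The increment $u_j=\pi_{j+1}x-\pi_jx$ has norm at most $2^{16}\delta_j$. As $x$ ranges over $\Omega$, it takes at most $K^2\delta_j^{-4m}$ values.

Call $i$ *bad* for $u_j$ if $|E_i\cdot u_j|>2^{16}\sqrt{\delta_j}$. For a fixed value of $u_j$, these events are independent, and by (3.5) each has probability at most $\delta_j$. Set
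$$t_j=4m+1+2^{-j-4}(p+2\log_2K).$$
The probability that some value of $u_j$ has more than $t_j$ bad indices is at most
$$K^2\delta_j^{-4m}\,2^p\,\delta_j^{t_j}=\delta_j.$$
Also $\sum_i|E_i|^2\le2pd$ with probability at least $1/2$, by (3.5). Since $\sum_j\delta_j<1/2$, we can fix an outcome where this inequality holds and no value of any $u_j$ has more than $t_j$ bad indices.

Fix $x\in\Omega$. At most $\sum_{j<j_*}t_j\le p/4$ indices are bad for one of $u_0,\dots,u_{j_*-1}$. At most $2p/d\le p/8$ indices have $|E_i|>d$. The remaining indices form a majority, and for them
$$|E_i\cdot x|\le2^{16}\sum_j\sqrt{\delta_j}+d\,|x-\pi_{j_*}x|\le2^9+1.$$
Thus $|\zeta_i\cdot x-\xi\cdot x|\le\eta$ for a majority of the indices, and so for the median. □

### 3.3 Receptive fields

The lower bounds use the following bookkeeping. Put $Q_0=1$, $R_0=0$ and
$$Q_j=q_jQ_{j-1},\qquad R_j=R_{j-1}+s_jQ_{j-1},\qquad a_j(\nu)=\Big\lfloor\frac{\nu+R_j}{Q_j}\Big\rfloor.$$

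**Lemma 4.** *Component $i$ of $h^{(j)}$ depends only on the inputs $x_l$ with $iQ_j-R_j\le l\le iQ_j$. In particular, only the first $a_j(\nu)$ components can depend on $x_1,\dots,x_\nu$. Furthermore,*
$$a_j(\nu)=\Big\lfloor\frac{a_{j-1}(\nu)+s_j}{q_j}\Big\rfloor,\qquad d_j=a_j(d). \tag{3.6}$$

*Proof.* Component $i$ of $h^{(j)}$ reads components $iq_j-s_j,\dots,iq_j$ of $h^{(j-1)}$, so the first claim follows by induction. The recursion follows from $\lfloor\lfloor y\rfloor/q\rfloor=\lfloor y/q\rfloor$ for $q\in\mathbb N$, and the widths obey the same recursion by (1.2). □

### 3.4 Fully-connected nets in bounded dimension

Once the dimension has been reduced, we use fully-connected ReLU nets with affine output. The following lemmas are proved in the appendix. The first is a version of [21, Theorem 2]. The second adapts [15] to manifolds, with constants uniform over the embeddings.

**Lemma 5.** *Let $s\ge2$, and let $h$ be the last layer of a DCNN, of width between $2$ and $P$. Let $G$ be a fully-connected net with $L\ge1$ hidden layers of width at most $P$. On any bounded set, $G\circ h$ is the output of a DCNN obtained by appending layers of filter length $s$. This adds at most $C_sP^2L$ free parameters and $C_sP^4L$ units.*

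**Lemma 6.** *Let $\psi\in\mathcal E_N(2K)$, $\|f\|_{C^r(M)}\le1$ and $0<\epsilon<1$. There is a fully-connected net $G$ of width at most $C$ and depth at most $C\epsilon^{-m/(2r)}$ with $\|G\circ\psi-f\|_{C(M)}\le\epsilon$. Here $C$ depends only on $M,r,k,K,N$.*

## 4 Constructing DCNNs and Proving the Bounds

### 4.1 Embedding manifolds by DCNNs

In this subsection $n=2m+1$.

*Proof of Theorem 1(a).* Let $\Gamma$ be the disjoint union of $\{(x,y)\in\Omega^2:x\ne y\}$ and the bundle of nonzero tangent vectors of $\Omega$. It is a (noncompact) manifold of dimension $2m$. For $\gamma\in\Gamma$, let $p_\gamma$ be the symbol of $x-y$ or of the tangent vector. This is a nonzero polynomial that depends smoothly on $\gamma$.

Call $\lambda\in(0,\infty)^n$ *exceptional* if some $p_\gamma$ vanishes at all of $\lambda_1,\dots,\lambda_n$. For $\alpha\in\{1,\dots,d\}^n$, consider
$$Z_\alpha=\Big\{(\gamma,\lambda):\ p_\gamma^{(\alpha_l-1)}(\lambda_l)=0,\ \ p_\gamma^{(\alpha_l)}(\lambda_l)\ne0\ \text{ for }l=1,\dots,n\Big\}.$$
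The Jacobian of these $n$ equations with respect to $\lambda$ is diagonal and invertible. So $Z_\alpha$ is empty or a manifold of dimension $2m<n$, and its projection to $\mathbb R^n$ has measure zero. Every exceptional $\lambda$ lies in one of these projections: take $\alpha_l$ to be the multiplicity of the root $\lambda_l$. Hence a non-exceptional $\lambda$ exists.

Apply Lemma 1 with $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ and $s=1$. Then $\mathcal S=n\ell$, and $d_J=n$ because $2^\ell>d-n$. The symbol of any vector in $\ker A$ vanishes on $\Lambda$, so $\ker A$ contains no secant and no nonzero tangent vector of $\Omega$. Thus $h^{(J)}$ is an injective immersion of the compact manifold $\Omega$. □

For the converse, we build a manifold on which a small network gains nothing from being nonlinear.

*Proof of Theorem 1(b).* Both conclusions hold when $\mathcal S\ge n\ell$, so we only consider networks with $\mathcal S<n\ell$.

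*Step 1: a ball of linearity.* Such a network applies $\sigma$ at most $U=n\ell(d+n\ell)$ times. Recording which arguments are positive splits $[0,1]^d$ into at most $2^U$ convex sets, on each of which every layer is affine. One of them has volume at least $2^{-U}$. By John's ellipsoid theorem it contains a ball of radius $\delta$, where $\delta>0$ depends only on $d$ and $m$.

*Step 2: the manifold.* A *window* is a set of $n$ consecutive indices in $\{1,\dots,d\}$. For each window $I$ and each $i\in I$, split $I\setminus\{i\}$ into two sets of $m$ indices. Let $B'$ and $B''$ be the closed balls of radius $\sqrt m$ about $0$ in the corresponding coordinate subspaces. A *pair of type $(I,i)$ at $z$* consists of the two disjoint $m$-dimensional discs
$$z+\tau B',\qquad z+\tau(e_i+B'').$$
Let $u\ne0$ be supported in $I$, with $|u_i|$ maximal. Then $u/u_i=e_i+u'+u''$ with $u'\in B'$ and $u''\in B''$. So the two points $z-\tau u'$ and $z+\tau(e_i+u'')$ of the pair differ by a nonzero multiple of $u$.

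Choose finitely many distinct points $z$, each labeled by a type, so that every ball of radius $\delta/2$ in the cube contains points of all types. Place a pair of its type at each $z$. Take $\tau>0$ so small that all the discs are disjoint and lie within $\delta/2$ of their base points.

Map disjoint closed coordinate discs of the given manifold diffeomorphically onto these discs, and extend to a smooth map into $\mathbb R^d$. We now use the relative form of Whitney's theorem [17], [11, Lemma 6.12]: if $d\ge2m+1$, a smooth map of a compact $m$-manifold into $\mathbb R^d$ that is an embedding on a closed subset agrees on that subset with an embedding of the whole manifold. Let $\Omega$ be the image of such an embedding. It contains all our discs.

*Step 3: the rank condition.* Suppose that $N$ components of $h^{(J)}$ separate the points of $\Omega$. On the ball of Step 1, let $A_j$ be the linear part of $h^{(j)}$, and let $A$ consist of the $N$ selected rows of $A_J$. This ball contains a pair of every type. By Step 2, $A$ is injective on the vectors supported in any one window.

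The same holds for each $A_j$, because $h^{(J)}$ is a function of $h^{(j)}$. Applying Lemma 4 to the window $\{1,\dots,n\}$, we find that
$$a_j:=a_j(n)\ge n\qquad\text{for all }j.$$
By (3.6),
$$s_j\ge q_ja_j-a_{j-1}\ge n(q_j-1)+a_j-a_{j-1}.$$
The integer $\sum_j(q_j-1)$ is at least $\log_2Q_J$, and $a_0=n$. Summation gives
$$\mathcal S\ge n\lceil\log_2Q_J\rceil+a_J-n. \tag{4.1}$$

*Step 4: conclusion.* If $d_J\le n$, then $d+R_J<(n+1)Q_J$. On the other hand, $a_J\ge n$ gives $n+R_J\ge nQ_J$. Subtracting, we get $Q_J\ge d-2m$. Then (4.1) yields $\mathcal S\ge n\ell$, contrary to our assumption. This proves the first claim.

For the second claim, each of the $d-2m$ windows meets the supports of at least $n$ rows of $A$. By Lemma 4, the support of one row meets at most $R_J+n<(a_J+1)Q_J$ windows. Since $y+1\le2^y$ for $y\ge1$,
$$\frac{d-2m}{N}\le\frac{a_J+1}{n}\,Q_J\le2^{a_J/n}Q_J\le2^{1+\mathcal S/n},$$
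where the last step is (4.1). This is (2.1). □

### 4.2 Approximation on manifolds and on rough sets

*Proof of Theorem 2.* Lemma 2 provides $\psi=V\phi\in\mathcal E_N(2K)$ with $N$ independent of $d$. By Corollary 1, on $\phi(M)$ the vector $Vx$ is an affine function of the last layer of a DCNN with $O(\log d)$ parameters, $O(d)$ units and bounded last width.

Absorb this affine function into the first layer of the net $G$ from Lemma 6, and append the result by Lemma 5. This adds $O(\epsilon^{-m/(2r)})$ parameters and units. The output at $\phi(t)$ is $G(\psi(t))$, which is within $\epsilon$ of $f(t)$. □

*Proof of Theorem 4.* Let $f$ be the given function and $\delta=\epsilon/7$. Take a $\delta$-net $y_1,\dots,y_N$ of $\Omega$ with $N\le K\delta^{-m}$. Apply Lemma 3 to each $\xi=y_i$ with $\eta=\delta^2$, and call the resulting median $\mu_i(x)$. Define
$$\theta_i=|y_i|^2-2\mu_i,\qquad\Theta_i=\theta_i-\min_l\theta_l,\qquad F=\max_i\big\{f(y_i)-\Theta_i/\delta\big\}.$$

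For $x\in\Omega$, the value $\theta_i(x)$ is within $2\delta^2$ of $|x-y_i|^2-|x|^2$. Since $\min_l|x-y_l|\le\delta$, the value $\Theta_i(x)$ is within $5\delta^2$ of $|x-y_i|^2$. From
$$f(y_i)\le f(x)+|x-y_i|\le f(x)+\delta/4+|x-y_i|^2/\delta$$
we obtain $F(x)\le f(x)+6\delta$. The term of a nearest net point gives $F(x)\ge f(x)-7\delta$. Hence the error is at most $\epsilon$.

The function $F$ involves at most $n=C\epsilon^{-m-4}p$ frame functionals, where $p\le C\log\log d$. Corollary 1 supplies them with $O(n\log d)$ parameters and last width $O(n)$.

Compute the medians by odd–even transposition sorting, and the minimum and maximum by binary trees. This gives a fully-connected net of width $O(n)$ and depth $O(p+\log N)$. By Lemma 5 it costs
$$O\big(n^2(p+\log N)\big)=O\big(\epsilon^{-2m-9}p^3\big)$$
parameters. Since $p^3=O(\log d)$, the theorem follows. □

### 4.3 Lower bounds for approximation

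*Proof of Theorem 3.* Put $n=2m+1$ and embed $M$ in $\mathbb R^n$. After composing with a diffeomorphism of $\mathbb R^n$, we may assume that the image contains $0$, $e_1$, $e_n$ and $e_1+e_n$. For $d\ge d_*:=n$, insert $d-n$ zeros before the last coordinate. The resulting map $\phi$ lies in $\mathcal E_d(K_0)$ with $K_0$ independent of $d$, and $\phi(M)$ contains $0,e_1,e_d,e_1+e_d$. It suffices to prove each term of (2.4) separately.

*The dependence on $d$.* Fix $f$ with $\|f\|_{C^r}\le1$ that takes a value $\gamma>0$ at the first of these four points and vanishes at the other three. Let $\epsilon_0<\gamma/4$. An output with error at most $\epsilon_0$ satisfies
$$F(0)-F(e_1)-F(e_d)+F(e_1+e_d)\ne0.$$
So some component $i$ of $h^{(J)}$ depends on both $x_1$ and $x_d$.

Write $a_j=a_j(1)$. Every layer must depend on $x_1$, so Lemma 4 gives $a_j\ge1$ for all $j$. It also gives $d\le iQ_J\le a_JQ_J$. By (3.6),
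$$q_ja_j\le a_{j-1}+s\le(s+1)a_{j-1}.$$
This has three consequences.

- Multiplying over $j$ gives $d\le(s+1)^J$. Hence $\mathcal N\ge J\ge\log d/\log(s+1)$.
- The case $j=1$ gives $q_1\le s+1$. Hence $\mathcal W\ge d_1\ge d/(s+1)$.
- If the first downsampling is in layer $j$ and has scale $d$, then $d\le a_{j-1}+s=1+js$. Hence $\mathcal S\ge d-1$.

*The dependence on $\epsilon$.* Using disjoint bump functions in one chart, we find $T=\lfloor c\epsilon^{-m/r}\rfloor$ points of $M$ on which the unit ball of $C^r(M)$ takes every pattern of values $\pm2\epsilon$. We take $\epsilon_0$ small enough that $T$ is large. Let $X$ be $\mathcal N^*$ or $\mathcal W^*$. The networks of the corresponding size at most $X$ then produce all $2^T$ sign patterns on the images of these points.

An architecture consists of a depth $J\le X$, scales $q_j\le d+sX$, and a choice of which biases are flat. We have already shown that $X\ge c\log d$, so there are at most $e^{CX^2}$ architectures.

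For a fixed architecture we use the following bound [1, Theorem 8.3]. For $N\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables, the set of those that are positive takes at most $2(2eN\Delta/p)^p$ values.

First let $X=\mathcal W^*$. The output depends only on the filters, the biases of the retained units, and the output coefficients. These are at most $(s+3)X$ numbers. Fix one of the $T$ inputs and one of the at most $2^X$ sets of active units. Then every pre-activation of a retained unit, and the output, is a polynomial of degree at most $X+1$ in these numbers. The signs of all these polynomials, at most $T(X+1)2^X$ in number, determine the signs of the $T$ outputs. Consequently
$$2^T\le e^{CX^2}\big(CTX2^X\big)^{(s+3)X}.$$
So $T\le CX(X+\log T)$, which gives $X\ge c\sqrt T$.

Now let $X=\mathcal N^*$. We claim that for each input in $\phi(M)$, each layer has at most $CX$ distinct pre-activations, viewed as functions of the parameters.

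The input vanishes outside its first and last $n$ entries. If the biases of layers $1,\dots,j$ are flat, then by induction all entries of layer $j$, other than the first and last $n+js$, are the same function. Indeed, a convolution with a flat bias lengthens each exceptional end by at most $s$, and downsampling does not lengthen it. If instead some layer $i\le j$ has a non-flat bias, then $d_{i-1}+s\le X$, and layer $j$ has at most $X+sJ\le2X$ pre-activations. This proves the claim.

Partition the parameter space, which we may take to be $\mathbb R^X$, layer by layer according to the signs of the pre-activations at the $T$ inputs. On each cell, the next layer contributes at most $CTX$ polynomials of degree at most $X$. These split the cell into at most $(CTX)^X$ parts, after enlarging $C$. Counting the output, there are $J+1\le X$ such steps. Therefore
$$2^T\le e^{CX^2}(CTX)^{X^2}.$$
Either $X\ge T$, or $T\le CX^2\log T$. In both cases $X\ge c\sqrt{T/\log T}$, which completes the proof of (2.4). □

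## Appendix

Here we prove the two lemmas of Section 3.4.

*Proof of Lemma 5.* Add a hidden neuron with constant value $1$ to carry the constant term of $G$, and enlarge $P$ by one. It suffices to realize, $L$ times in succession, a map $v\mapsto\sigma(Av-\beta)$. Here $v$ is the current layer, $D$ is its width, and $A$ is a $P\times D$ matrix.

Following [21], define a filter supported in $\{0,\dots,PD-1\}$ by $W_{aD-i}=A_{a,i}$. Then $(W*v)_{aD}=(Av)_a$ for $1\le a\le P$. Group the real linear and quadratic factors of $\widetilde W$ into polynomials of degree at most $s$, all but one of degree at least $s-1$. After adding constant factors, $W$ is the convolution of exactly $\Delta=\lceil PD/(s-1)\rceil$ filters of length $s$.

Use (3.1), with scale $1$, for the first $\Delta-1$ of these filters. Give the last layer scale $D$, and choose its bias at the positions $D,2D,\dots,PD$ so that its first $P$ components equal $\sigma(Av-\beta)$. The new width $\lfloor1+s\Delta/D\rfloor$ lies between $P$ and $2P+s+1$. The surplus components receive weight zero in the next step.

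Thus $2\le D\le2P+s+1$ at every step. Each step uses $O_s(P^2)$ layers of width $O_s(P^2)$, and only its last bias can fail to be flat. The two bounds follow. □

*Proof of Lemma 6.* We use [15, Theorem 1] with $p=q=\infty$. It states that each $g\in W^r_\infty([0,1]^m)$ is approximated uniformly, within $C_{m,r}\|g\|_{W^r_\infty}L^{-2r/m}$, by a ReLU net of width $25m+31$ and depth $L$. All constants below depend only on $M,r,k,K,N$.

By the Sobolev embedding, $\|\psi\|_{C^r}\le C$. For $t\in M$, identify the tangent space isometrically with $\mathbb R^m$. By (2.2), the differential of $\psi\circ\exp_t$ at $0$ has a left inverse $P_t$ of norm at most $2K$. Define
$$\chi_t(v)=P_t\big(\psi(\exp_tv)-\psi(t)\big).$$
Then $\chi_t(0)=0$ and $D\chi_t(0)=I$.

Since $r\ge2$, there is a constant $\delta>0$, smaller than the injectivity radius, such that $\|D\chi_t-I\|\le1/2$ for $|v|\le\delta$. On this ball $\chi_t$ is injective, its image contains the ball of radius $\delta/2$, and its inverse has bounded $C^r$ norm. Put $\eta=\delta/(4\sqrt m)$. The function
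$$g_t=f\circ\exp_t\circ\chi_t^{-1}$$
then has bounded $C^r$ norm on $[-\eta,\eta]^m$.

By the quoted theorem, a net $G_t$ of bounded width and depth at most $C\epsilon^{-m/(2r)}$ approximates $g_t$ within $\epsilon$ on this cube. Since $|f|\le1$, we may truncate $G_t$ so that $|G_t|\le1$ everywhere.

Let $\tau=\eta/(2K)$, and let $|\cdot|_1$ denote the $\ell^1$ norm. Suppose that $y=\psi(t')$ and $|y-\psi(t)|_1\le\tau$. Then $\rho(t,t')\le\eta$, and the point $P_t(y-\psi(t))=\chi_t(\exp_t^{-1}t')$ lies in the cube. Hence
$$\big|G_t\big(P_t(y-\psi(t))\big)-f(t')\big|\le\epsilon. \tag{A.1}$$

The Lipschitz constant of $\psi$ is bounded. So there is a set $M_0\subset M$ of bounded cardinality such that every point of $\psi(M)$ is within $\ell^1$ distance $\tau/2$ of $\psi(M_0)$. Define
$$G(y)=\max_{t\in M_0}\Big\{G_t\big(P_t(y-\psi(t))\big)-\frac4\tau\,\sigma\Big(|y-\psi(t)|_1-\frac\tau2\Big)\Big\}.$$
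This is a ReLU net of bounded width and depth at most $C\epsilon^{-m/(2r)}$.

Let $y=\psi(t')$. By (A.1), each term with $|y-\psi(t)|_1\le\tau$ is at most $f(t')+\epsilon$. Every other term is at most $-1\le f(t')$. At least one term has $|y-\psi(t)|_1\le\tau/2$, and by (A.1) it is at least $f(t')-\epsilon$. Thus $|G(\psi(t'))-f(t')|\le\epsilon$. □
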